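# OPTIMAL SEARCH WHEN SOME OF THE FALSE TARGETS ARE DEBRIS FROM THE TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary target lies among Poisson-distributed false targets of constant density and is surrounded by a Poisson field of its own debris. Effort is divided between broad search, with an exponential detection function, and contact investigation, which may be interrupted. We ask how much the debris can shorten the search. No adaptive plan does better than the classical optimal search without false targets, run at an explicit larger sweep rate. The added rate is a ratio of relative entropy to cost, maximized over a cutoff on the investigation of a contact. Consider a field of constant density whose diameter tends to infinity more slowly than the square root of the scale of the prior. Under moment conditions, the bound is then asymptotically attained, simultaneously at all times and in the mean. We also treat bounded debris densities which vanish at infinity, with the target uniform on a large ball. If false targets cannot be identified, the least mean time is of smaller order than the volume of the ball exactly when the debris density is not square integrable.

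**1. Introduction.** Stone, Stanshine and Persinger [12] found plans which minimize the mean time to find a stationary target among Poisson-distributed false targets when contact investigation may be interrupted. Their false targets are independent of the target and can only cause delay. A wreck, however, produces false targets of its own, and a concentration of contacts suggests that the target is near. Investigating a contact then has a second purpose, which is to learn whether it is debris. In this paper we ask how much time this evidence can save, and how long a contact should be investigated in order to obtain it.

Dobbie [1] showed that an optimal plan generally depends on the false targets already found. We know of no treatment of broad search and contact investigation in which the distribution of the false targets depends on the location of the target.

The target location $X$ has density $f$ on Euclidean $d$-space. *Natural false targets* form a Poisson process of constant density $\delta>0$, independent of $X$. Given $X$, the *debris* forms an independent Poisson process with density $h(x-X)$, where $h$ is a known, bounded, nonnegative Borel function.

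Every object carries two independent thresholds $Z$ and $W$. An object at $x$ is *contacted* when the broad search effort density at $x$ reaches $Z$, and the searcher then learns $x$ and $Z$. We take $\Pr\{Z\le z\}=1-e^{-z}$, as in the examples of [12, § 4.1]. A contact is *identified* when the investigation effort applied to it reaches $W$. The searcher then learns $W$ and the kind of the object. Until then the contact is *open*.

The distribution function of $W$ is $a$ for the target, $A$ for natural false targets, and $\tilde a$ for debris. All three vanish at $0$. We assume that $a$ is a probability distribution with finite moments of all orders, and that $\bar A(w)\equiv1-A(w)>0$ for finite $w$. Both $A$ and $\tilde a$ may be defective. The case $A=\tilde a=0$, in which false targets cannot be identified, corresponds to the first example of [12, § 4.1].

A *plan* is a sequence of steps, each chosen measurably from the record of the earlier ones.

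* A *broad search step* adds a nonnegative integrable function $\Delta$ to the effort density and takes time $\int\Delta/U$. Its contacts are reported when it ends.
* An *investigation step* applies effort at rate $\Lambda$ to one open contact, until the contact is identified or a chosen finite amount has been applied.

Here $U$ and $\Lambda$ are positive constants. As in [12], no time is charged for travel. Let $T$ be the time at which the target is identified, with $T=\infty$ if no step identifies it. Let $\mu^*$ be the infimum of $E[T]$ over all plans.

Our results are expressed through Koopman's problem [5], which has no false targets. Define

$$q_f(s)=\inf\Big\{\int fe^{-u}:u\ge0,\ \int u\le s\Big\},\qquad M_f=\int_0^\infty q_f(s)\,ds. \tag{1.1}$$

The function $q_f$ is continuous, and minimizers exist which increase with $s$ (see [11, § 2.2]). If $f$ is uniform on a set $F$ of volume $|F|$, then $q_f(s)=e^{-s/|F|}$ and $M_f=|F|$.

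The plans of [12] prescribe the broad search in advance, as a function of broad search time. By time $t$ such a plan has applied at most a fixed effort density of integral $Ut$. Since the target must be contacted before it is identified, we have the following benchmark.

PROPOSITION 1.1. *If the broad search is prescribed in advance, then $\Pr\{T>t\}\ge q_f(Ut)$ and $E[T]\ge M_f/U$, whatever $h$ may be.*

**2. Summary.** For $\theta,w\ge0$, define

$$\rho(\theta,w)=1+\frac{\theta(1-\tilde a(w))}{\delta\bar A(w)},\qquad k(\theta,w)=\theta-\delta\bar A(w)\ln\rho(\theta,w), \tag{2.1}$$

$$c(w)=\frac1U+\frac{\delta\alpha(w)}{\Lambda},\qquad\text{where }\alpha(w)=\int_0^w\bar A(y)\,dy. \tag{2.2}$$

Suppose that fresh ground containing no debris is searched lightly, and that each contact is investigated up to the cutoff $w$. Per unit of broad search effort, the expected time spent is $c(w)$, and the expected evidence against a debris density $\theta$ is $k(\theta,w)$. We shall use the elementary facts

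$$0\le\frac{\partial k}{\partial\theta}\le1,\qquad 0<k(\theta,w)\le\theta\quad(\theta>0),\qquad k(\theta,0)\le\frac{\theta^2}{2\delta}. \tag{2.3}$$

Theorem 3.1 shows that the bounds of Proposition 1.1 hold for all plans once $U$ is increased by

$$\sup_{w\ge0}\frac1{c(w)}\int k(h(x),w)\,dx.$$

In § 4.1 we consider a prior of scale $L$, having moments of all orders, and a bounded field of scale $R$, where $R\to\infty$ and $R^2/L\to0$. Theorem 4.1 shows that the bound gives the order of $\mu^*$ for every such field. For a uniform prior it also gives the exact exponential rate at which the failure probability can be made to fall. Theorem 4.2 shows that the whole bound is attained when the field has constant density $\theta$. The search then behaves like Koopman's, with sweep rate equal to the volume of the field multiplied by

$$\kappa_\theta=\sup_{w\ge0}\frac{k(\theta,w)}{c(w)}. \tag{2.4}$$

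Apart from a vanishing fraction of its mean time, the plan investigates each contact once, up to a cutoff which depends on neither place nor time. In Theorem 4.1 of [12], by contrast, the cutoff grows without bound as the search continues.

In § 4.2 the field may be unbounded and the prior is uniform on a ball. Theorem 4.3 gives a necessary and sufficient condition for the debris to reduce the order of $\mu^*$. The condition is $\int h^2=\infty$ if no false target can be identified, and $\int h=\infty$ if debris can be identified. Theorem 4.4 finds the exact order for radially decreasing densities satisfying a decay condition. In § 5, a field of constant density and uncertain size is shown to act as a stochastic sweep width.

The closest earlier results concern search among separate populations, each of which yields samples from one of two laws $P_0$ and $P_1$. This subject goes back to Posner and Rumsey [8] and Zigangirov [14]. Lai, Poor, Xin and Georgiadis [6] proved the optimality of repeated sequential probability ratio tests. Malloy, Tang and Nowak [7] showed that finding a rare population takes on the order of $1/D(P_0\|P_1)$ samples per population, where $D$ is relative entropy. They obtained a sharp constant for weak Gaussian signals. The role of this entropy and the use of Wald's test come from that work. In the present problem the possible fields overlap, each region holds finitely many objects, and every observation may be refined later at a price. Theorem 3.1 allows for all three features and bounds the entire distribution of $T$.

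Strategies for locating a source from random counts are studied in [9] and [13], without contact investigation. The test in Theorem 4.1 follows the idea of Stein's lemma, and the successive screening in Theorem 4.4 is akin to distilled sensing [3]. The condition $\int h^2=\infty$ is the analogue for search of Kakutani's criterion for singularity [4].

**3. Two general bounds.** In this section we prove a lower bound for all plans and give a device for constructing plans with small mean time. We use two properties of relative entropy (see [2]). The first is the chain rule: the relative entropy of a sequence of observations is the sum of their expected conditional relative entropies. The second is

$$\ln E_Q[e^{-\xi}]\ge-E_P[\xi]-D(P\|Q)\qquad\text{for }\xi\ge0. \tag{3.1}$$

THEOREM 3.1. *Suppose that $f$ vanishes outside a Borel set $F$. Let*

$$K(x,w)=\int_Fk(h(x-y),w)\,dy,\qquad\kappa_F=\sup_{x,w}\frac{K(x,w)}{c(w)},$$

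*and suppose that $\kappa_F<\infty$. Then every plan satisfies*

$$\Pr\{T>t\}\ge q_f((U+\kappa_F)t)\quad\text{for }t\ge0,\qquad E[T]\ge\frac{M_f}{U+\kappa_F}.$$

*Proof.* Curtail the plan at time $t$. That is, stop it before any broad search step which would end after $t$, and cut off any investigation still in progress at $t$. All later steps are empty.

Let $P_0$ be the law of the record when only natural false targets are present. Let $P_y$ be its law when debris of density $h(\cdot-y)$ is added but the target is still absent. Let $m_n$ be the effort density after $n$ steps, and let $D_n(y)$ be the relative entropy of $P_0$ with respect to $P_y$ for those steps. Both increase with $n$.

Given $X=y$, the search runs as it does under $P_y$ until the target is contacted. The target's threshold $Z$ is independent of that run. Hence, by (3.1),

$$\Pr\{T>t\mid X=y\}\ge\lim_nE_y[e^{-m_n(y)}]\ge e^{-\bar m(y)-D(y)}, \tag{3.2}$$

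where $\bar m=\lim E_0[m_n]$ and $D=\lim D_n$. Clearly $\int\bar m\le Ut$. By (1.1), it suffices to prove

$$\int_FD_n(y)\,dy\le\kappa_Ft. \tag{3.3}$$

To an open contact at $x$ which has received effort $w$, assign the credit

$$\psi(x,w)=\frac{\kappa_Fc(w)-K(x,w)}{\delta\bar A(w)}\ge0.$$

Let $\Psi_n$ be the total credit of the open contacts after $n$ steps. Condition on the record of those steps. Let $j(y)$ be the conditional relative entropy of the next step, and let $t'$ be its expected duration under $P_0$. We claim that

$$\int_Fj(y)\,dy+E_0[\Psi_{n+1}\mid\text{record}]-\Psi_n\le\kappa_Ft'. \tag{3.4}$$

For a broad search step, put $v=e^{-m_n}(1-e^{-\Delta})\le\Delta$. The new contacts are Poisson with density $\delta v$ under $P_0$ and density $(\delta+h(\cdot-y))v$ under $P_y$. Given their locations, their thresholds $Z$ have the same law in both cases. Thus

$$j(y)=\int v(x)k(h(x-y),0)\,dx. \tag{3.5}$$

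The expected new credit is $\int v(x)[\kappa_F/U-K(x,0)]\,dx$. The left side of (3.4) is therefore $\kappa_F\int v/U$, which is at most $\kappa_Ft'$.

Next consider a step which investigates a contact at $x$ from effort $w$ up to $w'$. Write $\theta=h(x-y)$ and $\beta=\bar A(w')/\bar A(w)$. Under $P_0$ the contact stays open with probability $\beta$. Under $P_y$ it is natural with conditional probability $1/\rho(\theta,w)$. The likelihood ratio of $P_0$ to $P_y$ for this step is thus $\rho(\theta,w)$ if the contact is identified as natural, and $\rho(\theta,w)/\rho(\theta,w')$ if it stays open. It follows that

$$j(y)=\ln\rho(\theta,w)-\beta\ln\rho(\theta,w')=\frac{k(\theta,w')-k(\theta,w)}{\delta\bar A(w)}. \tag{3.6}$$

Also $t'=[c(w')-c(w)]/(\delta\bar A(w))$, and the expected change in credit is $\beta\psi(x,w')-\psi(x,w)$. Substitution gives (3.4) with equality.

Now take expectations in (3.4) and sum over the steps. Since $\Psi_0=0$ and $\Psi_n\ge0$, the chain rule gives (3.3). This proves the first inequality of the theorem, and integration over $t$ gives the second.

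A *procedure* is a plan which almost surely stops after finitely many steps. It *fails* if it has not found the target. When procedures are run in succession, each is run as though it were the first. Effort already applied is not repeated, since its results can be read from the record. Thus the outcome of a procedure does not depend on its predecessors, and the total time is at most the sum of the separate durations. We write $\|\cdot\|_n$ for the $L^n$ norm of a random variable.

LEMMA 3.2. *Let $\tau>0$, and let procedures $\Pi_N$, $N\ge1$, have durations $T_N$ with $\|T_N\|_2\le\tau t_N$ and failure probabilities at most $\pi_N$. Suppose that $t_N$ grows at most polynomially and that $\pi_N$ decreases faster than every power of $N$. Put $\pi_0=1$. Let $\Pi_0$ be a procedure with duration $T_0$ and failure probability at most $\pi$. Then running $\Pi_0,\Pi_1,\dots$ in turn gives*

$$E[T]\le E[T_0]+\tau\sum_{N\ge1}t_N\min(\pi,\pi_{N-1})^{1/2}.$$

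*The sum is finite and tends to $0$ with $\pi$.*

*Proof.* Since $\pi_N\to0$, the target is found almost surely. The procedure $\Pi_N$ is started only if both $\Pi_0$ and $\Pi_{N-1}$ fail, so the Schwarz inequality gives the bound. The last assertion follows by dominated convergence.

A *close search of order $N$* of a set $G$ applies effort density $N$ to $G$ and investigates each resulting contact up to effort $N$. If $G$ contains $n$ objects, this takes time at most $N(|G|/U+n/\Lambda)$. If $X\in G$, it fails only when one of the target's thresholds exceeds $N$. That event has probability at most

$$\varepsilon_N=e^{-N}+1-a(N),$$

which decreases faster than every power of $N$.

**4. Optimal search plans.** In this section we construct plans which meet the bound of Theorem 3.1. The letters $C$ and $\gamma$ denote positive constants which may change from line to line and do not depend on $L$, $R$ or $N$. We write $B_r$ for the ball of radius $r$ about the origin. We repeatedly use the fact that a Poisson variable $n$ satisfies $\|n\|_4\le C(1+E[n])$.

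**4.1. Bounded debris fields.** Throughout this subsection we assume:

(a) the target density is $L^{-d}f(x/L)$, where $f$ is fixed and has finite moments of all orders;

(b) $h(x)=g(x/R)$, where $g$ is fixed, bounded, of bounded support, and not almost everywhere zero;

(c) limits are taken as $R\to\infty$ and $R^2/L\to0$.

Define

$$\tau=(L/R)^d,\qquad\kappa=\sup_{w\ge0}\frac1{c(w)}\int k(g(x),w)\,dx.$$

By (2.3), $0<\kappa<\infty$. Condition (c) gives $R^d=o(\tau)$, so that searching the field takes much less time than finding it. After a change of scale, Theorem 3.1 states that every plan satisfies

$$\Pr\{T>t\tau\}\ge q_f((\kappa+UR^{-d})t),\qquad E[T]\ge\frac{\tau M_f}{\kappa+UR^{-d}}. \tag{4.1}$$

Fix $\eta>0$ and a finite cutoff $\lambda$. Divide space into cubical *cells* of side $\eta R$. A uniform effort density $z$ gives a cell the *exposure*

$$v=(\eta R)^d(1-e^{-z}).$$

To *test* a cell, we increase its exposure in steps and investigate each new contact up to $\lambda$. Exposure is never taken beyond $V=R^{d/2}$. Thus the broad search time is $(1+o(1))v/U$, uniformly for $v\le V$. Let $n(v)$ be the number of contacts left open at exposure $v$.

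Given $X$, different cells are independent. Consider a cell which does not contain the target, and let $\theta$ be its average debris density. As functions of $v$, the open contacts and the identified debris are independent Poisson processes with rates $\delta\bar A(\lambda)\rho(\theta,\lambda)$ and $\theta\tilde a(\lambda)$. Since $\delta\bar A(\rho-1)+\theta\tilde a=\theta$, the process

$$\Gamma(v)=e^{\theta v}\rho(\theta,\lambda)^{-n(v)}\,\mathbf 1\{\text{no debris identified by exposure }v\}$$

is a martingale of mean $1$. By the maximal inequality,

$$\Pr\{\sup_v\Gamma(v)\ge e^u\}\le e^{-u}. \tag{4.2}$$

Call a cell *near* if it meets $X+R(\operatorname{supp}g\cup\{0\})$, and *clean* otherwise. The number of near cells is bounded, and the duration of a test of one has $L^2$ norm at most $CV$. In a clean cell, investigation time is a compound Poisson process in $v$, with bounded jumps and mean rate $\delta\alpha(\lambda)/\Lambda$. By Wald's identities, a test of a clean cell which stops at exposure $\sigma$ has a duration with

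$$\text{mean }(1+o(1))\,c(\lambda)E[\sigma],\qquad\text{second moment at most }C\,E[\sigma+\sigma^2]. \tag{4.3}$$

A test may *flag* its cell. We then make a close search of the ball of radius $C_0R$ about the center of the cell. The constant $C_0$ is chosen so that this ball contains $X$ whenever the cell is near.

THEOREM 4.1. *Under conditions* (a) *through* (c),

$$M_f/\kappa\le\liminf\mu^*/\tau\le\limsup\mu^*/\tau<\infty.$$

*Suppose also that $f$ is uniform on a unit cube, and let $Q(t)$ be the infimum of $\Pr\{T>t\}$ over all plans. Then for each $\kappa'<\kappa$ and all sufficiently large $t$,*

$$e^{-\kappa t}\le\liminf Q(t\tau)\le\limsup Q(t\tau)\le e^{-\kappa't}.$$

*Proof.* The lower bounds follow from (4.1). For the upper bounds, fix $\varepsilon>0$ and define a *test of length* $\ell\ge1$ as follows. Look at the cell at those of the exposures $\ell,2\ell,4\ell,\dots$ which do not exceed $V$. Stop and *clear* the cell at the first look at which no debris has been identified and $n(v)\le(\delta\bar A(\lambda)+\varepsilon)v$. If there is no such look, flag the cell.

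In a clean cell, the condition for clearing fails at exposure $v$ with probability at most $e^{-\gamma v}$. Hence, for $\ell\le V$,

$$\Pr\{\text{flag}\}\le e^{-\gamma V/2},\qquad\|\sigma\|_2\le\ell\Big(1+\sum_{i\ge0}2^ie^{-\gamma2^i\ell/2}\Big). \tag{4.4}$$

The factor in parentheses is bounded, and it tends to $1$ as $\ell\to\infty$.

Now take a cell of average debris density $\theta$ which does not contain the target. If it is cleared at exposure $v$, then $\ln\Gamma(v)\ge v[k(\theta,\lambda)-\varepsilon\ln\rho(\theta,\lambda)]$. By (4.2), it is cleared with probability at most

$$\exp\{-\ell[k(\theta,\lambda)-\varepsilon\theta/(\delta\bar A(\lambda))]\},$$

the bound being trivial when the bracket is negative.

As $\eta\to0$, the averages of $g$ over a grid of side $\eta$ converge to $g$ in $L^1$, uniformly in the position of the grid. By (2.3), $\eta^d$ times the sum of $k(\theta,\lambda)$ over the cells therefore tends to $\int k(g(x),\lambda)\,dx$. Omitting the target's cell changes this quantity by at most $\eta^d\sup g$. Given $0<\kappa''<\kappa$, we may thus choose $\lambda$, then $\varepsilon$, then $\eta$, so that

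$$\Pr\{\text{the test clears every near cell}\mid X\}\le\exp\{-\ell\eta^{-d}c(\lambda)\kappa''\}. \tag{4.5}$$

Let $\Pi_N$ apply the test of length $N$ to each cell meeting $B_{(N+1)L}$, and follow each flag by a close search of order $N$. For large $L$, it fails with probability at most

$$\Pr\{|X|>NL\}+e^{-\gamma N}+\varepsilon_N.$$

This does not depend on $L$ and decreases faster than every power of $N$.

To bound $\|T_N\|_2$, condition on $X$ and apply the Minkowski and Schwarz inequalities. There are at most $CN^d\tau$ cells. A clean cell contributes at most

$$CN+CNR^d\Pr\{\text{flag}\}^{1/4}\le CN^3.$$

Here we use (4.4) if $N\le V$, and $R^d<N^2$ otherwise. The near cells together contribute at most $CNR^d\le CN\tau$. Hence $\|T_N\|_2\le CN^{d+3}\tau$. Lemma 3.2, with $\Pi_0$ empty, gives $\mu^*\le C\tau$. In particular, $M_f<\infty$.

For the last assertion, choose $\kappa''<\kappa$ and $0<\beta<1$ with $\beta\kappa''>\max(\kappa',0)$. Apply the test of length $\ell=\beta t\eta^d/c(\lambda)$ to the $(1+o(1))\tau\eta^{-d}$ cells which can be near, and follow flags by close searches of a fixed order $N$. The close searches and the tests of near cells take mean time $o(\tau)$. If $t$ is large, then (4.3), (4.4) and Chebyshev's inequality show that the procedure ends before time $t\tau$ with probability tending to $1$. By (4.5),

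$$\limsup Q(t\tau)\le e^{-\beta\kappa''t}+\varepsilon_N.$$

Letting $N\to\infty$ completes the proof.

When the field has constant density, a sequential probability ratio test can be stopped exactly at any desired level of evidence. This allows one plan to attain (4.1) at all times.

THEOREM 4.2. *Assume* (a) *through* (c), *with $g=\theta\mathbf 1_S$, where $S$ has volume $\Omega>0$ and a boundary of measure zero. Then $\kappa=\Omega\kappa_\theta$, and there are plans for which*

$$\Pr\{T>t\tau\}\to q_f(\kappa t)\quad\text{for every }t>0,\qquad E[T]/\tau\to M_f/\kappa.$$

*In particular, $\mu^*\sim\tau M_f/(\Omega\kappa_\theta)$.*

*Proof.* The formula for $\kappa$ holds because $k(0,w)=0$. Give each cell the score

$$Y(v)=\theta v-n(v)\ln\rho(\theta,\lambda).$$

To *raise a cell to level $u$*, add exposure $(u-Y)/\theta$, investigate the new contacts up to $\lambda$, and repeat until $Y=u$. Since $Y$ rises at rate $\theta$ and jumps only downward, it cannot overshoot. If debris is identified, or if exposure $V$ is reached first, flag the cell and test it no further.

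In a clean cell, $Y$ has stationary independent increments, bounded jumps, and mean rate $k(\theta,\lambda)>0$. Its first passage to $u$ occurs at an exposure $\sigma_u$ satisfying

$$\Pr\{\sigma_u>v\}\le\Pr\{Y(v)<u\}\le Ce^{-\gamma v},\qquad E[\sigma_u]=u/k(\theta,\lambda), \tag{4.6}$$

uniformly for bounded $u$. In a cell which lies inside $X+RS$ and does not contain the target, $\Gamma=e^Y$ until debris is identified. By (4.2), such a cell reaches level $u$ unflagged with probability at most $e^{-u}$.

Let $0\le u_1\le\dots\le u_J$ be continuous functions of compact support. In round $j$, raise each unflagged cell, with center $x$, to level $\eta^du_j(x/L)$. Follow each flag by a close search of a fixed order $N$.

Only $O(\tau)$ cells are tested. By (4.6), the close searches and the tests of near cells take mean time $o(\tau)$. The levels in round $j$ form a Riemann sum equal to $\tau(\int u_j+o(1))$. Hence, by (4.3), (4.6) and Chebyshev's inequality, round $j$ ends by time

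$$\tau\Big(\frac{c(\lambda)}{k(\theta,\lambda)}\int u_j+o(1)\Big) \tag{4.7}$$

with probability tending to $1$.

Let $\Omega'<\Omega$. If $\eta$ is small, at least $\Omega'\eta^{-d}$ cells lie inside $X+RS$ and do not contain $X$. Their levels in round $j$ are $\eta^d(u_j(X/L)+o(1))$, uniformly in $X$. By independence, the probability that the target has not been found by the end of round $j$ is at most

$$\int fe^{-\Omega'u_j}+\varepsilon_N+o(1). \tag{4.8}$$

Now fix $b>1$ and a fine grid $0<t_1<\dots<t_J=b$. The minimum of $\int fe^{-\Omega u}$ subject to $\int u\le\kappa_\theta t_j$ is $q_f(\kappa t_j)$, and the minimizers increase with $j$. Let the $u_j$ approximate them in $L^1$, taking successive maxima to preserve their order. Choose $\lambda$ nearly optimal in (2.4), $\Omega'$ close to $\Omega$, and $N$ large. By (4.7), (4.8) and the continuity of $q_f$, we can arrange that

$$\limsup\Pr\{\text{target not found by time }t\tau\}\le q_f(\kappa t)+b^{-2}\qquad\text{for }0\le t\le b.$$

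Let $\Pi_0$ be this procedure curtailed at time $b\tau$. Then $\limsup E[T_0]/\tau\le M_f/\kappa+1/b$, and its failure probability is eventually at most $q_f(\kappa b)+2b^{-2}$. Follow it by the procedures $\Pi_N$ of the preceding proof, whose parameters do not depend on $b$. If $b\to\infty$ sufficiently slowly, Lemma 3.2 gives $\limsup E[T]/\tau\le M_f/\kappa$.

Together with (4.1), this proves that the mean converges as asserted and that $\Pr\{T>t\tau\}\to q_f(\kappa t)$ in $L^1(dt)$. The functions are monotone and the limit is continuous, so the convergence holds at every $t>0$. This proves the theorem.

For a circular normal prior in the plane, (1.1) gives $q_f(\pi y^2)=(1+y)e^{-y}$ and $M_f=6\pi$. With standard deviation $L$, Theorem 4.2 becomes

$$\mu^*\sim\frac{6\pi L^2}{\kappa_\theta\times(\text{area of the field})}.$$

By Proposition 1.1, a plan with prescribed broad search needs mean time at least $6\pi L^2/U$. We compute the best cutoff in two examples.

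First let $A=0$ and $\tilde a(w)=1-e^{-w}$, so that debris can be recognized but natural objects can never be dismissed. Then

$$k(\theta,w)=\theta-\delta\ln(1+\theta e^{-w}/\delta),\qquad c(w)=1/U+\delta w/\Lambda.$$

Since $k$ is bounded and strictly concave in $w$, the ratio $k/c$ has a unique, finite maximizer. Differentiating at $0$ shows that the maximizer is positive if and only if

$$\frac{\Lambda\theta}{\delta+\theta}>U\Big[\theta-\delta\ln\Big(1+\frac\theta\delta\Big)\Big].$$

If this inequality fails, one should merely count contacts until a cell is flagged.

Second, let $A(w)=\tilde a(w)=1-e^{-w}$. Both $k$ and $c$ are then affine in $e^{-w}$, so

$$\kappa_\theta=\max\Big\{U\Big[\theta-\delta\ln\Big(1+\frac\theta\delta\Big)\Big],\ \frac{\theta}{1/U+\delta/\Lambda}\Big\}.$$

The two terms correspond to investigating no contact and to identifying every contact.

**4.2. Debris fields of unlimited extent.** In this subsection $h$ is fixed and $X$ is uniform on $B_L$, where $L\ge1$. We consider two cases:

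(I) $A=\tilde a=0$, in which case we put $p=2$;

(II) $\tilde a(\lambda)>0$ for some finite $\lambda$, in which case we put $p=1$.

Let $H(r)=\int_{B_r}h^p$. By (2.3), $k(\theta,w)/c(w)\le C\theta^p$ in both cases. Theorem 3.1 therefore gives

$$\mu^*\ge\gamma L^d\Big/\Big(1+\sup_x\int_{B_L}h(x-y)^p\,dy\Big). \tag{4.9}$$

For upper bounds we compare the contacts with a *template*. This is a Borel function $\varphi$ of bounded support, with $0\le\varphi\le\sup h$ and $I\equiv\int\varphi^p>0$. We interpret $\varphi^{p-1}$ as $0$ where $\varphi=0$.

To *sample* a set at rate $\beta\le1/2$, apply the effort density $-\ln(1-\beta)\le2\beta$. In case (II), also investigate each contact up to $\lambda$. For a point $y$ such that the support of $\varphi(\cdot-y)$ has been sampled, define

$$\zeta(y)=\begin{cases}\displaystyle\sum_{\text{contacts }x}\varphi(x-y)-\beta\delta\int\varphi&\text{in case (I)},\\[2mm]\tilde a(\lambda)^{-1}\,\#\{\text{identified debris }x:\varphi(x-y)>0\}&\text{in case (II)}.\end{cases}$$

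Say that $y$ *passes* if $\zeta(y)\ge\beta I/2$. This event is determined by the objects and their thresholds, so it is defined whether or not the sampling is carried out.

The target itself can only increase $\zeta(y)$. Without it, the conditional mean of $\zeta(y)$ given $X$ is $\beta\omega(y)$, where

$$\omega(y)=\int\varphi(x-y)^{p-1}h(x-X)\,dx.$$

There is a $\gamma_0>0$, independent of $\varphi$ and $\beta$, such that

$$\begin{aligned}\Pr\{y\text{ does not pass}\mid X\}&\le e^{-\gamma_0\beta I}&&\text{if }\omega(y)\ge I,\\ \Pr\{y\text{ passes}\mid X\}&\le e^{-\gamma_0\beta I}&&\text{if }\omega(y)\le I/4\text{ and }\varphi(X-y)=0.\end{aligned} \tag{4.10}$$

In case (I) this follows from Bernstein's inequality for a Poisson sum. The required deviation is at least $\beta I/4$, the variance is at most $(\delta+\sup h)\beta I$, and the terms are at most $\sup h$. In case (II) it is the Chernoff bound for a Poisson variable.

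THEOREM 4.3. *In case* (I) *or* (II), *suppose that $h(x)\to0$ as $|x|\to\infty$. If $\int h^p<\infty$, then $\gamma L^d\le\mu^*\le CL^d$. If $\int h^p=\infty$, then $\mu^*=o(L^d)$ as $L\to\infty$.*

*Proof.* The close searches of $B_L$ of orders $N=1,2,\dots$ satisfy the hypotheses of Lemma 3.2 with $\tau=L^d$, $t_N=CN$ and $\pi_N=\varepsilon_N$. Hence $\mu^*\le CL^d$ for every $h$, and (4.9) gives the first assertion.

Suppose that $\int h^p=\infty$. Fix $N$, $\beta$ and $r$, and take $\varphi=h\mathbf 1_{B_r}$, so that $I=H(r)$. Let $\Pi_0$ sample $B_{L+r}$ at rate $\beta$ and then make a close search of order $N$ of the set $G$ of passing points in $B_L$.

Since $\omega(X)=I$, this procedure fails with probability at most $e^{-\gamma_0\beta I}+\varepsilon_N$. Since $h$ vanishes at infinity, the second line of (4.10) applies whenever $|y-X|$ exceeds some $r'$ which does not depend on $L$. Thus

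$$E|G|\le e^{-\gamma_0\beta I}|B_L|+|B_{r'}|.$$

The mean number of false targets contacted in the sampling is at most $C\beta(L+r)^d$. Given $X$, the false targets not contacted form a Poisson process of bounded density which is independent of $G$. Consequently

$$\limsup E[T_0]/L^d\le CN(\beta+e^{-\gamma_0\beta I}),$$

where $C$ does not depend on $N$, $\beta$ or $r$. Choose $N$ large, then $\beta$ small, then $r$ large. Both this bound and the failure probability become arbitrarily small, and Lemma 3.2 completes the proof.

THEOREM 4.4. *In case* (I) *or* (II), *suppose that $h(x)=h(|x|)$ is nonincreasing in $|x|$, and that for some $b>1$,*

$$h(br)\le h(r)/2\qquad\text{for }r\ge1. \tag{4.11}$$

*Then for $L\ge1$,*

$$\frac{\gamma L^d}{1+H(L)}\le\mu^*\le\frac{CL^d}{1+H(L)}.$$

*Proof.* The supremum in (4.9) is attained at $x=0$, which gives the lower bound. For the upper bound, Theorem 4.3 allows us to assume that $H$ is unbounded. Then $h$ is positive everywhere. Define radii $L=r_0>r_1>\cdots$ by $H(r_j)=2^{-j}H(L)$.

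We first estimate these radii. Let $1\le r\le L$ and $s=L/r$. By (4.11), $h(r\sqrt s)^p\le Cs^{-\varepsilon}h(r)^p$ for some $0<\varepsilon\le d/2$. Monotonicity gives $H(r\sqrt s)\le s^{d/2}H(r)$ and $|B_r|h(r)^p\le H(r)$. Therefore

$$H(L)\le H(r\sqrt s)+|B_L|h(r\sqrt s)^p\le Cs^{d-\varepsilon}H(r),$$

and so

$$r_j^d\le CL^d\,2^{-jd/(d-\varepsilon)}\qquad\text{whenever }r_j\ge1. \tag{4.12}$$

For $j\ge1$, take the template

$$\varphi_j(x)=h(2|x|)\,\mathbf 1\{r_j<2|x|\le r_{j-1}\},\qquad I_j=\int\varphi_j^p=2^{-d-j}H(L),$$

and the rate $\beta_j=4Nj/(\gamma_0I_j)$. Let $J$ be the last index for which

$$\beta_j\le\beta_*\equiv\min\{1/2,\ 4/(\gamma_0H(1))\},$$

with $J=0$ if there is none. For $1\le j\le J$ we have $H(r_j)\ge I_j\ge H(1)$, and hence $r_j\ge1$.

For $1\le j\le J$, let the *$j$-cubes* be those cubes of a grid of diameter $r_j$ which meet $B_L$. Regard $B_L$ itself as the only $0$-cube, and call it *retained*. To each $j$-cube attach the concentric ball of radius $2r_j$. The procedure $\Pi_N$ runs as follows.

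* For $j=1,\dots,J$, sample at rate $\beta_j$ the balls attached to the retained $(j-1)$-cubes. Retain each $j$-cube which meets a retained $(j-1)$-cube and whose center passes with template $\varphi_j$. The sampled balls contain the supports of all the translated templates needed.
* Finally, make a close search of order $N$ of each retained $J$-cube.

Let $y$ be the center of the $j$-cube containing $X$. Where $\varphi_j(x-y)>0$, we have $|x-X|\le2|x-y|$, and hence $h(x-X)\ge\varphi_j(x-y)$. Thus $\omega(y)\ge I_j$. By (4.10), $\Pi_N$ fails with probability at most $\sum_{j\ge1}e^{-4Nj}+\varepsilon_N$.

Now let $y$ be the center of a $j$-cube with $|y-X|\ge(b^2+1)r_{j-1}$. Where $\varphi_j(x-y)>0$, condition (4.11) gives

$$h(x-X)\le h(r_{j-1})/4\le\varphi_j(x-y)/4.$$

By (4.10), this cube is retained with probability at most $e^{-4j}$. There are at most $C(L/r_j)^d$ cubes of this kind, and at most $C(r_{j-1}/r_j)^d$ other $j$-cubes.

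Given $X$, the work required by one $j$-cube, should it be retained, has $L^4$ norm at most $CN\beta_{j+1}r_j^d$. For $j<J$, this follows from the Poisson moment bound, because $\beta_{j+1}r_j^d\ge\gamma\beta_{j+1}I_{j+1}\ge\gamma$. For $j=J$, it follows from $r_J\ge1$ and $\beta_{J+1}>\beta_*$. Put $r_{-1}=L$. The Minkowski and Schwarz inequalities give

$$\begin{aligned}\|T_N\|_2&\le CN\sum_{j=0}^J\beta_{j+1}\big(r_{j-1}^d+e^{-j}L^d\big)\\&\le\frac{CN^2}{H(L)}\sum_{j=0}^J(j+1)2^j\big(r_{j-1}^d+e^{-j}L^d\big)\le\frac{CN^2L^d}{H(L)},\end{aligned}$$

where the last step uses (4.12). Since $H(L)\ge H(1)>0$, Lemma 3.2 with $\Pi_0$ empty proves the theorem.

As an example, let $h(x)=\min(1,|x|^{-\xi})$ with $\xi>0$. As $L\to\infty$, the order of $\mu^*$ is

$$L^{p\xi}\quad\text{if }p\xi<d,\qquad L^d/\ln L\quad\text{if }p\xi=d,\qquad L^d\quad\text{if }p\xi>d.$$

In the plane with $\xi=1$, the search takes time of order $L^2/\ln L$ if no false target can be identified. It takes time of order $L$ if any positive fraction of the debris can be recognized.

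**5. Optimal search for a field of stochastic size.** We return to the setting of Theorem 4.2, but let $S$ be random and unknown to the searcher. We assume that $S$ is independent of $X$ and of the natural false targets, and that it takes finitely many values, each satisfying the conditions of that theorem. Its volume $\Omega$ is now a random variable. Define

$$\hat q(s)=\inf\Big\{\int f(x)E[e^{-\Omega u(x)}]\,dx:u\ge0,\ \int u\le s\Big\}.$$

This is the least failure probability in a search with stochastic sweep width $\Omega$ and no false targets, as studied in [10] and [12, § 5]. The detection function $1-E[e^{-\Omega u}]$ has a positive, continuous, strictly decreasing derivative. Hence $\hat q$ is again continuous, with minimizers which increase with $s$ [11, § 2.2].

THEOREM 5.1. *Under these assumptions, every family of plans satisfies*

$$\liminf\Pr\{T>t\tau\}\ge\hat q(\kappa_\theta t)\qquad\text{for }t>0.$$

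*One family attains this limit for all $t>0$, and*

$$\frac{\mu^*}{\tau}\to\frac1{\kappa_\theta}\int_0^\infty\hat q(s)\,ds.$$

*Proof.* Apply the proof of Theorem 3.1 at time $t\tau$ to each value of $S$, with $F$ the whole space. The law $P_0$ does not involve $S$. By (3.5) and (3.6), $D(y)=\nu(y+RS)$ for a nonnegative measure $\nu$ which is the same for all values of $S$. By (3.3), the mass of $\nu$ is at most $\kappa_\theta t\tau$. Writing $f_L(y)=L^{-d}f(y/L)$, we obtain from (3.2)

$$\Pr\{T>t\tau\}\ge E\int f_L(y)\exp\{-\bar m(y)-\nu(y+RS)\}\,dy.$$

Let $\chi$ be the uniform density on $B_r$, where $r=\sqrt{RL}$. Since $r/L\to0$, replacing $f_L$ by $f_L*\chi$ changes the right side by $o(1)$. Choose $C$ so that $S\subset B_C$ for all values of $S$. The convolution of $\chi$ with $y\mapsto\bar m(y)+\nu(y+RS)$ is at most $\Omega u(y)$, where

$$u(y)=\frac{(\chi*\bar m)(y)}{\min\Omega}+\frac{R^d\,\nu(y+B_{r+CR})}{|B_r|}.$$

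Jensen's inequality therefore gives

$$\Pr\{T>t\tau\}\ge\int f_L\,E[e^{-\Omega u}]-o(1).$$

Since $R/r\to0$ and $\int\bar m\le Ut\tau$, we have $\int u\le L^d(\kappa_\theta t+o(1))$. This proves the first assertion, and Fatou's lemma gives the lower bound for $\mu^*$.

For the upper bounds, choose the parameters of the tests in § 4.1, and the constant $C_0$, to serve for all values of $S$. Then (4.7) holds unchanged, and (4.8) holds conditionally on $S$. Let the $u_j$ approximate the minimizers defining $\hat q(\kappa_\theta t_j)$. The remainder of the proof of Theorem 4.2 then applies with $\hat q(\kappa_\theta t)$ in place of $q_f(\kappa t)$.

**6. Remarks.** For bounded fields of variable density, we have found the order of $\mu^*$ and, for a uniform prior, the exponential rate of the failure probability. We have not found the constant in $\mu^*$. The proof of Theorem 4.2 relies on stopping the likelihood ratio exactly at a prescribed level, and one score does not do this for several debris densities at once.

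Section 4.2 does not cover the case in which natural false targets can be identified but debris cannot, although Theorem 3.1 applies to it. Theorem 3.1 also remains valid if time is charged for travel. The upper bounds use the absence of such a charge.
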